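\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dep}{{=}\mkern-1.2mu}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\BC}{\mathsf{BC}(\bot,\mathrm{FO})}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Choice}{\textnormal{\textsc{choice}}}
\newcommand{\Split}{\textnormal{\textsc{split}}}

\begin{document}

\title{Optimal Running Times for Quantifier-Free Team Logics under the Strong Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

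\begin{abstract}
Durand, Kontinen, de Rugy-Altherre and V\"a\"an\"anen located several borders between tractable and NP-complete model checking in team semantics. For quantifier-free formulas we determine the cost of crossing these borders, in terms of the size $n$ of the team. The lower bounds on time assume the randomized Strong Exponential Time Hypothesis.

For dependence logic, the best base of the exponential that serves all formulas of a given disjunction-width is $3^{1/3}$ at width three and $2$ from width four on. We also find this base, at every width and under both semantics, for independence, pure independence, and inclusion logic. Under the lax semantics, the disjunction of a conjunction of atoms with a formula from any of three known tractable fragments can be checked in randomized time $O^*(3^{n/3})$, and this base is optimal for the class. The algorithm comes from an extension of the Moon--Moser theorem to clauses with at most two negative literals. Finally, under the lax semantics, formulas built from literals, inclusion atoms and $k$ pure independence atoms can be checked in time $O^*(2^{k\sqrt n})$, and for each $k\ge1$ a single formula shows that the coefficient $k$ is optimal.
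\end{abstract}

\section{Introduction}

This article is about the time needed to evaluate a fixed quantifier-free formula of dependence, independence, or inclusion logic \cite{V07,GV13,G12}. These logics add to first-order logic the atoms $\dep(\tu x,y)$, $\tu x\perp_{\tu z}\tu y$ and $\tu x\subseteq\tu y$, which correspond to the functional, embedded multivalued, and inclusion dependencies of database theory. A formula is evaluated in a team, that is, a set of assignments. A disjunction asks for a splitting of the team, and this makes model checking hard even without quantifiers.

Jarmo Kontinen \cite{K13} showed that a disjunction of two dependence atoms can be NL-complete and a disjunction of three NP-complete. Finer classifications on the tractable side were obtained by Hannula and Hella \cite{HH19} for inclusion logic and by Fr\"ohlich, Kolaitis and Meier \cite{FKM26} for two dependence atoms. Less is known on the intractable side. For teams of $n$ assignments, Mahmood and Meier \cite{MM19} gave an algorithm with running time $O^*(4^n)$, where $O^*$ hides factors polynomial in the input size. It is stated for propositional dependence logic and applies to quantifier-free formulas in general.

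We start from three groups of results in the article of Durand, Kontinen, de Rugy-Altherre and V\"a\"an\"anen \cite{DKRV}, which introduced the disjunction-width of a formula and the Boolean closure $\BC$ of an independence atom.
\begin{enumerate}
\item Quantifier-free dependence formulas of width two are in NL, whereas Kontinen's NP-complete formula has width three.
\item Under the lax semantics, $\phi_1\vee\phi_2$ is in NL for $\phi_1,\phi_2\in\BC$. It can be NP-complete if $\phi_2$ is instead a conjunction of independence atoms.
\item Under the lax semantics, inclusion logic reduces to dual-Horn satisfiability. NP-complete formulas exist for inclusion atoms under the strict semantics, and for pure independence atoms under both.
\end{enumerate}
We ask how far these hardness results can be strengthened. Let the \emph{base} of a class of formulas be the infimum of those $c\ge1$ such that each formula in the class can be checked in randomized time $O^*(c^n)$. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we obtain the exact values in Table~\ref{tab}. These are values for classes: the formula that rules out the base $c-\varepsilon$ depends on $\varepsilon$.

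\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|c|}
\hline
atoms & semantics & $w=1$ & $w=2$ & $w=3$ & $w\ge4$\\
\hline\hline
dependence & either & $1$ & $1$ & $3^{1/3}$ & $2$\\
conditional independence & either & $2$ & $2$ & $2$ & $2$\\
pure independence and inclusion & lax & $1$ & $1$ & $1$ & $1$\\
pure independence & strict & $1$ & $2$ & $2$ & $2$\\
inclusion & strict & $1$ & $2$ & $2$ & $2$\\
\hline
\end{tabular}
\caption{The base of the quantifier-free formulas of width at most $w$, assuming SETH (Theorems \ref{thm:dep}, \ref{thm:ind}, \ref{thm:sqrt} and \ref{thm:strict}). The upper bounds are unconditional.}\label{tab}
\end{table}

Two further results refine the table under the lax semantics. First, the formulas of item 2, with any number of atoms in $\phi_2$, can be checked in randomized time $O^*(3^{n/3})$, and under SETH their base is exactly $3^{1/3}$ (Theorem~\ref{thm:frontier}). Second, pure independence atoms are far cheaper than conditional ones. A quantifier-free formula with $k$ of them, and otherwise only literals and inclusion atoms, can be checked in time $O^*(2^{k\sqrt n})$. Under SETH the coefficient $k$ is optimal for one explicit formula (Theorems \ref{thm:sqrt} and \ref{thm:sqrtlower}).

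The main new tool is Theorem~\ref{thm:mm}. An independence atom translates into clauses with two negative literals, one more than a dual-Horn clause allows. We show that a set of such clauses over $n$ variables has at most $3^{n/3}$ maximal models, and that a simple random process finds each of them with probability at least $3^{-n/3}$. For maximal independent sets of graphs this is the bound of Moon and Moser \cite{MM65}, and Lonc and Truszczy\'nski \cite{LT06} extended it to 2-\textsc{cnf} formulas. Porschen and Speckenmeyer \cite{PS07} obtained the same base for the satisfiability of mixed Horn formulas, which consist of Horn clauses and clauses of length two. For arbitrarily long clauses with two negative literals, the best earlier base we know of is $1.5$, which follows from monotone local search \cite{FGLS19}. Clauses with three negative literals are studied in \cite{GPPST24}. Our base $3^{1/3}<1.4423$ is optimal: unconditionally for the number of maximal models, and under SETH for satisfiability.

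\section{Preliminaries}

All formulas in this article are quantifier-free. They are built with $\wedge$ and $\vee$ from first-order literals and the atoms below, and the word \emph{atom} is reserved for the latter.

\begin{definition}
A \emph{team} of a finite structure is a set of assignments with a common finite domain. We call the assignments \emph{rows} and the variables \emph{columns}, put $Y(\tu x)=\{s(\tu x):s\in Y\}$, and leave the structure implicit. A team $Y$ satisfies
\begin{itemize}
\item a literal, if each of its rows does;
\item $\dep(\tu x,y)$, if rows that agree on $\tu x$ agree on $y$;
\item $\tu x\subseteq\tu y$, if $Y(\tu x)\subseteq Y(\tu y)$;
\item $\tu x\perp_{\tu z}\tu y$, if for any $s,s'\in Y$ that agree on $\tu z$, some row of $Y$ agrees with $s$ on $\tu z\,\tu x$ and with $s'$ on $\tu y$;
\item $\phi_1\wedge\phi_2$, if it satisfies both conjuncts;
\item $\phi_1\vee\phi_2$, if $Y=Y_1\cup Y_2$ with $Y_1\models\phi_1$ and $Y_2\models\phi_2$.
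\end{itemize}
This is the \emph{lax} semantics. The \emph{strict} semantics also requires $Y_1\cap Y_2=\emptyset$. An independence atom with $\tu z$ empty is \emph{pure} and is written $\tu x\perp\tu y$.
\end{definition}

First-order formulas are \emph{flat}: they hold in a team exactly when they hold in each row. Dependence formulas are preserved under subteams, so the two semantics agree on them. The atom $\dep(\tu x,y)$ is equivalent to $y\perp_{\tu x}y$, and in independence logic we use it as an abbreviation.

\begin{definition}[\cite{DKRV}]
The \emph{(disjunction-)width} of a literal is $0$ and that of an atom is $1$. The width of a conjunction is the maximum, and that of a disjunction the sum, of the widths of its two parts. The class $\BC$ is generated from the independence atoms by taking conjunctions and disjunctions with first-order formulas.
\end{definition}

The two semantics also agree on formulas of width one. Indeed, every disjunction in such a formula has a flat disjunct, and the overlap can be removed from the part that satisfies it.

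For a fixed $\phi$, the problem $\MC(\phi)$ asks whether a given team $X$ of a given structure satisfies $\phi$. We always write $n=|X|$. References to numbered statements of \cite{DKRV} follow the arXiv version.

\begin{proposition}[{\cite[Proposition 8, Theorem 13]{DKRV}, \cite{GH13}, \cite{K13}}]\label{prop:known}
Under the lax semantics, $\MC(\psi)$ is in PTIME if $\psi$ is
\begin{enumerate}
\item[(a)] a dependence formula of width at most two,
\item[(b)] a disjunction of two $\BC$ formulas, or
\item[(c)] an inclusion formula.
\end{enumerate}
Moreover, a dependence formula of width one holds in a team if and only if it holds in all subteams with at most two rows.
\end{proposition}

The teams we construct are over the empty vocabulary. Each has a column $\iota$ that gives distinct values to distinct rows. (If the domain of the team is required to consist of the free variables, one can drop an unused column $\iota$ when the semantics is lax or the two semantics agree, and add the conjunct $\iota=\iota$ otherwise.) For a set $T$ of rows, $[T]$ denotes a literal $p=q$ in two fresh columns, where $p$ is constantly $0$, and $q$ is $0$ on $T$ and $1$ elsewhere. Thus $T$ affects the team but not the formula.

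\subsection{Exponential time and satisfiability problems}

Algorithms may be randomized with bounded error unless we call them deterministic. Let $\base(\phi)$ be the infimum of those $c\ge1$ for which $\MC(\phi)$ is decidable in time $O^*(c^n)$, and let $\base(\cC)=\sup_{\phi\in\cC}\base(\phi)$.

\begin{proposition}\label{prop:two}
Under either semantics, $\base(\phi)\le2$ for every formula $\phi$.
\end{proposition}

\begin{proof}
As in \cite{MM19}, compute bottom-up, for each subformula, the $0/1$ function that tells which subteams satisfy it. Only disjunction needs comment. If $f_1,f_2$ belong to the disjuncts, then $Y$ satisfies the disjunction exactly when $\sum f_1(Y_1)f_2(Y_2)>0$, the sum being over the pairs, or the disjoint pairs, with union $Y$. By \cite{BHKK07}, either sum can be computed for all $Y\subseteq X$ in total time $O^*(2^n)$.
\end{proof}

SETH \cite{IP01} states that there is no $\mu<1$ such that, for every $\ell$, satisfiability of $\ell$-\textsc{cnf} formulas with $N$ variables is decidable in time $O^*(2^{\mu N})$. We use the sparsification lemma \cite{IPZ01,IP01} in the following form. For all $\ell$ and $\delta>0$ there is a $c$ such that any $\ell$-\textsc{cnf} formula can be rewritten, in time $O^*(2^{\delta N})$, as a disjunction of at most $2^{\delta N}$ $\ell$-\textsc{cnf} formulas over the same variables, in each of which every variable occurs in at most $c$ clauses.

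A \emph{matching} is a family of pairwise disjoint sets. A set \emph{hits} a family if it meets each member. A \emph{$(d,t)$-family} on a set $V$ is a family $\cE$ of subsets of $V$, each of size at least $6$, given as a union of matchings $\cE_1,\dots,\cE_d$ each of which covers at most $|V|/t$ elements. We reduce from two problems.
\begin{description}
\item[$\Choice(d,t)$:] Given a partition of $V$ into triples and a $(d,t)$-family $\cE$, is there a set $S\subseteq V$ that hits $\cE$ and has at most one element in each triple?
\item[$\Split(d,t)$:] Given $(d,t)$-families $\cE$ and $\cF$ on $V$, is there a set $S\subseteq V$ such that $S$ hits $\cE$ and $V\setminus S$ hits $\cF$?
\end{description}
The next lemma adapts the grouping of variables that Cygan et al.\ \cite{Cy16} use for hitting sets and set splitting.

\begin{lemma}\label{lem:seth}
Assume SETH, and let $\cC$ be a class of formulas. Suppose that for all $d,t\ge1$ there are $\phi\in\cC$ and a polynomial-time reduction from $\Choice(d,t)$ to $\MC(\phi)$ whose teams have at most $(1+2/t)|V|+4$ rows. Then $\base(\cC)\ge3^{1/3}$. If the same holds for $\Split$, then $\base(\cC)=2$.
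\end{lemma}

\begin{proof}
Let $\kappa=3^{1/3}$ for $\Choice$ and $\kappa=2$ for $\Split$. By Proposition~\ref{prop:two} only the bound $\base(\cC)\ge\kappa$ needs proof. Suppose that $\base(\cC)<\kappa^\lambda$ with $0<\lambda<1$, and fix $\delta>0$ and $t$ such that
\[\mu:=\delta+\lambda(1+2/t)(1+\delta)<1.\]

For $\Choice$, a \emph{block} $B$ consists of $h$ triples, and its \emph{codewords} are the subsets with exactly one element in each triple. For $\Split$, a block has $2h$ elements, and its codewords are the subsets of size $h$. In both cases the number $K$ of codewords is at least $\kappa^{|B|}/(2h+1)$. We can therefore fix $h\ge6$ such that $g=\lfloor\log_2K\rfloor$ satisfies $\kappa^{|B|}\le2^{(1+\delta)g}$.

Let $\ell$ be arbitrary. Sparsify a given $\ell$-\textsc{cnf} formula with $N$ variables, and let $\Phi$ be one of the resulting formulas. We may assume that $\Phi$ has no empty clause and that $N$ exceeds a suitable constant. Divide the variables into $\lceil N/g\rceil$ groups of size at most $g$. Give each group its own block, and map the codewords of the block onto the truth assignments of the group. Let $V$ be the union of the blocks, so that $\kappa^{|V|}\le2^{(1+\delta)(N+g)}$.

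Consider a clause of $\Phi$, and let $B_1,\dots,B_m$ be the blocks of the groups it meets. For every tuple of codewords $W_i\subseteq B_i$ whose assignments falsify the clause, put $\bigcup_i(B_i\setminus W_i)$ into $\cE$. Suppose that $S$ intersects every block in a codeword. As all codewords have the same size, $S$ misses $\bigcup_i(B_i\setminus W_i)$ exactly when $S\cap B_i=W_i$ for all $i$. So $S$ meets all these sets if and only if it encodes a model of $\Phi$.

For $\Choice$, any solution can be enlarged to one that intersects every block in a codeword. For $\Split$, add all $(h+1)$-element subsets of each block to $\cE$, and let $\cF$ consist of these same subsets. They express that $|S\cap B|=h$ for every block $B$. In both cases the instance has a solution exactly when $\Phi$ is satisfiable.

All sets have between $h$ and $2\ell h$ elements, and the number of sets through any element is bounded independently of $N$. Greedy colouring thus divides each family into a bounded number of matchings. For large $N$ every set has at most $|V|/(2t)$ elements, so each matching can be cut into at most $2t+1$ pieces that cover at most $|V|/t$ elements each. We obtain $(d,t)$-families with $d$ independent of $N$.

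Now apply the reduction and the algorithm for $\MC(\phi)$, repeated $O(N)$ times to make the error negligible. Over all $\Phi$ this takes time $O^*(2^{\delta N}\kappa^{\lambda(1+2/t)|V|})=O^*(2^{\mu N})$. Since $\mu$ does not depend on $\ell$, this contradicts SETH.
\end{proof}

\section{Dependence and independence logics}

In this section we show that both logics pass from polynomial time to base $2$ through a fragment of base $3^{1/3}$.

\subsection{The case of dependence logic}

A tight reduction cannot afford a row for each clause. The following lemma lets a formula of width two check long constraints with no additional rows. It uses the description of $\dep(x,y)\vee\dep(y,x)$ by orientations of a graph from \cite[Lemma 14]{FKM26}.

\begin{lemma}\label{lem:theta}
Let $\mathcal M$ be a matching on a set $V$ of rows, with all members of size at least $6$. One can fill two columns $x,y$ in polynomial time so that a subteam $Z\subseteq V$ satisfies $\dep(x,y)\vee\dep(y,x)$ if and only if $V\setminus Z$ hits $\mathcal M$.
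\end{lemma}

\begin{proof}
For $E\in\mathcal M$, join two vertices by three internally disjoint paths. Their lengths are $2,2,|E|-4$ if $|E|$ is even and $1,3,|E|-4$ if $|E|$ is odd. The resulting graph $\Theta_E$ is simple and bipartite, with $|E|$ edges and $|E|-1$ vertices. Identify its edges with the rows in $E$. Take the disjoint union of these graphs and of one isolated edge for each remaining row. Let $x$ and $y$ give the left and right endpoint of each edge.

Think of an edge placed in the first disjunct as given to its left endpoint, and of one placed in the second as given to its right endpoint. Since the graph is simple, $Z$ satisfies the formula exactly when its edges can be given to endpoints injectively. If $Z$ includes some $E$, there are too few vertices for this. On the other hand, $\Theta_E$ with any one edge removed is connected and has exactly one cycle. Orient this cycle cyclically, orient the other edges away from it, and give each edge to its head. This is injective. Hence $Z$ satisfies the formula if it includes no member of $\mathcal M$.
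\end{proof}

\begin{theorem}\label{thm:dep}
Every dependence formula of width at most three can be checked in deterministic time $O^*(3^{n/3})$. Assuming SETH, the dependence formulas of width at most $w$ have base $3^{1/3}$ for $w=3$ and base $2$ for $w\ge4$. This remains true for formulas without literals whose atoms have the form $\dep(x,y)$.
\end{theorem}

\begin{proof}
The algorithm is recursive. Width at most two is covered by Proposition~\ref{prop:known}. For a conjunction, check both conjuncts. For a disjunction with a first-order disjunct, delete the rows that satisfy it and check the other disjunct. There remains $\theta\vee\psi$, where $\theta$ has width one and $\psi$ has width two. Form the graph whose vertices are the rows $s$ with $\{s\}\models\theta$ and whose edges are the pairs that falsify $\theta$. By Proposition~\ref{prop:known}, the subteams satisfying $\theta$ are its independent sets. Since $\psi$ is preserved under subteams, it suffices to test $X\setminus Y\models\psi$ for every maximal independent set $Y$. There are at most $3^{n/3}$ of these \cite{MM65}, they can be listed with polynomial delay \cite{TIAS77}, and each test takes polynomial time.

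For the lower bounds let
\[\beta:=\bigwedge_{j=1}^d\bigl(\dep(x_j,y_j)\vee\dep(y_j,x_j)\bigr),\]
and let $\beta'$ be a copy of $\beta$ in fresh variables. Both have width two. Take the elements of $V$ as rows, and fill $x_j,y_j$ by applying Lemma~\ref{lem:theta} to $\cE_j$. Then $V\setminus S\models\beta$ if and only if $S$ hits $\cE$.

For $\Choice$, let the column $u$ name the triple of each row. Then $S\models\dep(u,\iota)$ exactly when $S$ has at most one element in each triple. So the instance has a solution if and only if $V\models\dep(u,\iota)\vee\beta$, and this formula has width three.

For $\Split$, fill the columns of $\beta'$ from $\cF$, so that $S\models\beta'$ if and only if $V\setminus S$ hits $\cF$. The instance has a solution if and only if $V\models\beta'\vee\beta$, and this formula has width four. Lemma~\ref{lem:seth} completes the proof.
\end{proof}

\subsection{The case of independence logic}

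The algorithm above does not carry over to independence atoms. Whether two rows can be kept together now depends on which other rows are kept, so there is no graph whose independent sets we could list. The next theorem supplies a replacement. We identify a truth assignment with its set of true variables. The proof is a randomized form of the weight shifting of Motzkin and Straus \cite{MS65}, with a step similar to dependent rounding \cite{S01}.

\begin{theorem}\label{thm:mm}
There is a randomized polynomial-time procedure that takes a \textsc{cnf} formula $\Phi$ with $n$ variables and at most two negative literals per clause, and either gives up or returns a model of $\Phi$. For every model $M$ of $\Phi$, it returns a model $Y\supseteq M$ with probability at least $3^{-n/3}$. In particular, $\Phi$ has at most $3^{n/3}$ maximal models.
\end{theorem}

\begin{proof}
Each variable $a$ carries an integer weight $\omega(a)$, initially $1$. Let $Y$ be the current set of variables of positive weight. If $Y$ is a model, return it. Otherwise take a clause $C$ that $Y$ falsifies. The negated variables of $C$ lie in $Y$, and its unnegated variables lie outside $Y$.
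\begin{itemize}
\item If $C$ has no negated variable, give up.
\item If $C$ has one negated variable $a$, set $\omega(a)=0$.
\item If $C$ has two negated variables $a,b$, let $\sigma=\omega(a)+\omega(b)$. With probability $\omega(a)/\sigma$ give $a$ the weight $\sigma$ and $b$ the weight $0$. Otherwise give $b$ the weight $\sigma$ and $a$ the weight $0$.
\end{itemize}
Then repeat. Each step that does not give up removes a variable from $Y$, so there are at most $n$ such steps.

Fix a model $M$ and consider
\[P=\prod_{a\in M}\omega(a).\]
We claim that every step preserves $P$ in expectation. A weight that is $0$ never changes, so the claim holds when $P=0$. Suppose that $P>0$, that is, $M\subseteq Y$. Then $M$ contains no unnegated variable of $C$. Since $M$ satisfies $C$, some negated variable of $C$ lies outside $M$. In particular the procedure does not give up. In the second case $a\notin M$, and $P$ is unchanged. In the third case at most one of $a,b$ lies in $M$. If neither does, $P$ is unchanged. If, say, $a$ does, only the factor $\omega(a)$ changes, and its new value has expectation $\sigma\cdot\omega(a)/\sigma=\omega(a)$. This proves the claim. Hence the final value of $P$ has expectation $1$.

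The total weight never exceeds $n$, and $j\le3^{j/3}$ for every integer $j\ge0$. Thus $P\le3^{n/3}$ at all times. It follows that the final value of $P$ is positive with probability at least $3^{-n/3}$, and in that event a model $Y\supseteq M$ is returned. If $M$ is maximal, then $Y=M$. These events are disjoint for distinct maximal models, which gives the last assertion.
\end{proof}

If only fair coins are available, round the probabilities to within $n^{-3}$. Each is at least $1/n$, so for $n\ge2$ the probability of any run falls by at most a factor of two. This does not affect the running times below.

\begin{remark}
By repetition, satisfiability of such formulas is decidable in time $O^*(3^{n/3})$. An instance of $\Choice$ is such a formula with $|V|$ variables, so the proof of Lemma~\ref{lem:seth} shows that a smaller base would refute SETH. After all signs are reversed these instances are mixed Horn formulas, so the same holds for the bound of \cite{PS07}.
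\end{remark}

Call a formula \emph{basic} if it is a conjunction of first-order formulas, inclusion atoms and $\BC$ formulas. Every conjunction of atoms is basic. The main case of the next lemma is a reformulation of \cite[Lemma 11]{DKRV}.

\begin{lemma}\label{lem:basic}
Let $\theta$ be basic. Given $X$, one can compute in polynomial time a \textsc{cnf} formula with at most two negative literals per clause, whose variables are the rows of $X$ and whose models are the subteams that satisfy $\theta$.
\end{lemma}

\begin{proof}
We treat the conjuncts separately. A first-order formula gives the clause $\neg s$ for each row $s$ that falsifies it. The atom $\tu x\subseteq\tu y$ gives the clauses $\neg s\vee\bigvee\{s':s'(\tu y)=s(\tu x)\}$.

A $\BC$ formula is equivalent to one of the form $\alpha\vee(\alpha'\wedge\tu x\perp_{\tu z}\tu y)$ with $\alpha,\alpha'$ first-order. For the atom itself take $\alpha$ false and $\alpha'$ true. By flatness, a further disjunct can be absorbed into $\alpha$, and a further conjunct into both $\alpha$ and $\alpha'$. Let $F$ be the set of rows that falsify $\alpha$. For $s,s'\in F$ that agree on $\tu z$, let $W(s,s')$ be the set of rows that satisfy $\alpha'$, agree with $s$ on $\tu z\,\tu x$, and agree with $s'$ on $\tu y$. Take the clauses
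\[\neg s\vee\neg s'\vee\bigvee W(s,s'),\]
together with $\neg s$ for each $s\in F$ that falsifies $\alpha'$.

If $Y$ satisfies the formula, then the part of $Y$ satisfying the second disjunct includes $Y\cap F$, so the clauses hold. Conversely, let $Y$ satisfy the clauses, and let $Z$ be the union of the sets $Y\cap W(s,s')$ with $s,s'\in Y\cap F$. Then $Z\models\alpha'$, and $Z\supseteq Y\cap F$ because $s\in W(s,s)$. For each value of $\tu z$, the values of $\tu x\,\tu y$ in $Z$ form the product of the values of $\tu x$ and the values of $\tu y$ in $Y\cap F$. So $Z$ satisfies the atom, and $Y\setminus Z\models\alpha$.
\end{proof}

\begin{corollary}
A team of $n$ rows has at most $3^{n/3}$ maximal subteams that satisfy a given basic formula.
\end{corollary}

The atom $\dep(u,\iota)$ on disjoint triples attains this bound. For the lower bounds on time we need a way to express, with one atom, that a subteam hits a matching. The idea of imitating inclusion by independence from a two-valued column goes back to \cite{G12}.

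\begin{lemma}\label{lem:hit}
Let $R=\{o_*,o_0,\dots,o_r\}$ be a set of $r+2$ rows of a team, and let $\mathcal M=\{E_1,\dots,E_m\}$, $m\le r$, be a matching on the other rows. Let $\eta$ be either $z\perp e$ or $e^0\subseteq e^1$. One can fill the two columns of $\eta$ so that a subteam $Y\supseteq R$ satisfies $\eta$ if and only if it hits $\mathcal M$.
\end{lemma}

\begin{proof}
Let $z$ be $0$ on $o_0,\dots,o_r$ and $1$ elsewhere. Let $e$ be $i$ on $E_i\cup\{o_i\}$ for $1\le i\le m$, and $0$ elsewhere. The values of $(z,e)$ on $Y$ are $(0,0),\dots,(0,m)$, $(1,0)$, and those $(1,i)$ for which $Y$ meets $E_i$. They form a product exactly when $Y$ hits $\mathcal M$. For the inclusion atom, let $e^c$ equal $e$ on the rows with $z=c$, and $0$ on the others. Then $Y(e^0)=\{0,\dots,m\}$, while $Y(e^1)$ consists of $0$ and those $i$ for which $Y$ meets $E_i$.
\end{proof}

Given a $(d,t)$-family $\cE$ on $V$, we put $r=\lfloor|V|/t\rfloor$ and apply the lemma to $\cE_1,\dots,\cE_d$ with the same new rows $R$ and with fresh columns. This gives a conjunction $H$ of $d$ atoms such that a subteam $Y\supseteq R$ satisfies $H$ if and only if it hits $\cE$. In this section the atoms of $H$ are pure independence atoms.

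\begin{theorem}\label{thm:frontier}
Use the lax semantics. Let $\theta$ be basic, and let $\psi$ belong to one of the classes (a)--(c) of Proposition~\ref{prop:known}. Then $\MC(\psi\vee\theta)$ is decidable in randomized time $O^*(3^{n/3})$ and polynomial space. Assuming SETH, the class of these formulas has base exactly $3^{1/3}$. So does the class of formulas $\phi_1\vee\phi_2$ with $\phi_1\in\BC$ and $\phi_2$ a conjunction of independence atoms.
\end{theorem}

\begin{proof}
Each of the classes (a)--(c) is closed, up to equivalence, under disjunction with a literal. Given $Y\subseteq X$, we can therefore decide in polynomial time whether $X\models\psi\vee[Y]$, that is, whether $X=Z\cup Y$ for some $Z\models\psi$.

Run the procedure of Theorem~\ref{thm:mm} on the clauses for $\theta$ from Lemma~\ref{lem:basic}. If it returns a set $Y$ that passes this test, accept. Acceptance implies $X\models\psi\vee\theta$. Conversely, suppose that $X=Z\cup M$ with $Z\models\psi$ and $M\models\theta$. With probability at least $3^{-n/3}$ the procedure returns some $Y\supseteq M$, and then $X=Z\cup Y$. Hence $O(3^{n/3})$ independent trials suffice. This covers the formulas $\phi_1\vee\phi_2$ as well, since $\phi_1\vee[Y]$ is in $\BC$ and can be checked by Lemma~\ref{lem:basic}.

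For the lower bound, take an instance of $\Choice(d,t)$ and the team $V\cup R$. Let $u$ name the triple of each row in $V$ and take a new value on each row of $R$. The formula
\[[V]\vee\bigl(\dep(u,\iota)\wedge H\bigr)\]
holds exactly when $S\cup R$ satisfies its second disjunct for some $S\subseteq V$. This says that $S$ has at most one element in each triple and hits $\cE$. The team has $|V|+r+2$ rows, so Lemma~\ref{lem:seth} applies. To put the first disjunct into $\BC$, conjoin to it $p\perp p$ for a constant column $p$.
\end{proof}

One more level of first-order disjuncts raises the base to $2$ without increasing the width. The reason is that different conjuncts can reuse the same few rows as auxiliary variables.

\begin{theorem}\label{thm:ind}
Assuming SETH, the independence formulas of width one have base $2$ under either semantics.
\end{theorem}

\begin{proof}
Take an instance of $\Split(d,t)$. The team is $V\cup R\cup Q$, where $Q$ consists of $r$ further rows, and $H$ is built from $\cE$ as above. For each $j\le d$ fix an injection $\pi_j\colon\bigcup\cF_j\to Q$. Fill a column $u_j$ so that the only pairs of distinct rows that agree on it are the pairs $\{a,\pi_j(a)\}$. Let $\eta_j$ be the independence atom of Lemma~\ref{lem:hit} for $R$ and the matching $\{\pi_j(F):F\in\cF_j\}$, and put
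\[\rho_j:=[Q]\vee\bigl(\dep(u_j,\iota)\wedge\eta_j\bigr).\]
Let $S\subseteq V$. The subteam $S\cup R\cup Q$ satisfies $\rho_j$ if and only if $S\cup R\cup Q'$ satisfies the second disjunct for some $Q'\subseteq Q$. This means that $Q'$ meets $\pi_j(F)$ for each $F\in\cF_j$ and contains no $\pi_j(a)$ with $a\in S$. Such a $Q'$ exists exactly when $V\setminus S$ hits $\cF_j$. Consequently the team satisfies
\[[V]\vee\Bigl(H\wedge\bigwedge_{j=1}^d\rho_j\Bigr)\]
if and only if the instance has a solution. This formula has width one, and the team has $|V|+2r+2$ rows. Now apply Lemma~\ref{lem:seth}.
\end{proof}

\section{Pure independence and inclusion atoms under the lax semantics}

Model checking with pure independence atoms can be NP-complete \cite[Theorem 15]{DKRV}, so one cannot expect a reduction to a single dual-Horn formula, that is, to clauses with at most one negative literal. In this section we show that subexponentially many such formulas suffice, and we find the exponent. We combine the translation of \cite[Proposition 20]{DKRV} with the ordering argument that Eppstein \cite{E94} uses to list complete bipartite subgraphs.

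\begin{theorem}\label{thm:sqrt}
Let $\phi$ be built from literals, inclusion atoms and $k$ occurrences of pure independence atoms. Under the lax semantics, $\MC(\phi)$ is decidable in deterministic time $O^*(2^{k\sqrt n})$.
\end{theorem}

\begin{proof}
The empty team satisfies $\phi$, so let $n\ge1$. For each occurrence $\chi$ of a subformula and each row $s$, a Boolean variable $\chi[s]$ says that $s$ lies in the subteam assigned to $\chi$. For all $s\in X$ we require $\phi[s]$, and
\begin{itemize}
\item $\chi[s]\leftrightarrow\chi_1[s]$ and $\chi[s]\leftrightarrow\chi_2[s]$, if $\chi$ is $\chi_1\wedge\chi_2$;
\item $\chi[s]\leftrightarrow(\chi_1[s]\vee\chi_2[s])$, if $\chi$ is $\chi_1\vee\chi_2$;
\item $\neg\chi[s]$, if $\chi$ is a literal that $s$ falsifies;
\item $\chi[s]\to\bigvee\{\chi[s']:s'(\tu y)=s(\tu x)\}$, if $\chi$ is $\tu x\subseteq\tu y$.
\end{itemize}
These are conjunctions of dual-Horn clauses. The team satisfies $\phi$ if and only if they have a model in which the subteam assigned to each independence atom satisfies that atom.

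Let $\chi$ be $\tu x\perp\tu y$. Form the bipartite graph whose sides are disjoint copies of $X(\tu x)$ and $X(\tu y)$ and whose edges are the pairs $(s(\tu x),s(\tu y))$. It has at most $n$ edges and $2n$ vertices. A bipartite graph of minimum degree $D$ has at least $D^2$ edges. By repeatedly removing a vertex of minimum degree, we can thus order the vertices so that each has at most $\sqrt n$ later neighbours. A \emph{candidate} is a nonempty set of later neighbours of one vertex. There is at least one candidate, and there are at most $2n\cdot2^{\sqrt n}$.

For a candidate $B\subseteq X(\tu y)$, let $\Gamma_B$ consist of the clauses $\neg\chi[s]$ for $s(\tu y)\notin B$, and
\[\chi[s]\to\bigvee\{\chi[s']:s'(\tu x)=s(\tu x),\ s'(\tu y)=b\}\qquad(s\in X,\ b\in B).\]
They are dual-Horn, and they say that the subteam $Y$ assigned to $\chi$ satisfies $Y(\tu x\,\tu y)=Y(\tu x)\times B$. This implies $Y\models\chi$. For candidates on the other side, $\Gamma_B$ is defined symmetrically.

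Conversely, let $Y\models\chi$. If $Y$ is empty, it satisfies every $\Gamma_B$. Otherwise $Y(\tu x)$ and $Y(\tu y)$ are the sides of a complete bipartite subgraph. The side $B$ opposite to its first vertex is a candidate, and $Y$ satisfies $\Gamma_B$.

It therefore suffices to try all choices of one candidate for each of the $k$ atoms. Each choice gives a dual-Horn formula, whose satisfiability is decidable in polynomial time.
\end{proof}

The matching lower bound holds for a single formula, and it needs a weaker hypothesis than SETH. Let
\begin{align*}
\gamma_k&:=\bigwedge_{i=1}^k(p'=q'\vee x_i\perp y_i),\\
\chi_k&:=p=q\vee(\gamma_k\wedge u_1\subseteq v\wedge u_2\subseteq v),\\
\chi'_k&:=p=q\vee(\gamma_k\wedge z\perp e).
\end{align*}
All three have width one, so the choice of semantics is immaterial. Without $\gamma_k$, the formula $\chi_k$ is the PTIME-complete formula of Hannula and Hella \cite{HH19}, which we use to evaluate a circuit.

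\begin{theorem}\label{thm:sqrtlower}
Let $k\ge1$ and $0<\varepsilon<1$. If $\MC(\chi_k)$ is decidable in time $O^*(2^{(k-\varepsilon)\sqrt n})$, then satisfiability of Boolean circuits with $L$ inputs and $o(L^2)$ gates of fan-in two is decidable in time $2^{(1-\varepsilon/k+o(1))L}$. Assuming SETH, neither $\MC(\chi_k)$ nor $\MC(\chi'_k)$ is decidable in time $O^*(2^{(k-\varepsilon)\sqrt n})$.
\end{theorem}

\begin{proof}
Add fewer than $k$ dummy inputs so that $L=kN$, and call the inputs $\xi_{i,a}$ for $1\le i\le k$ and $1\le a\le N$. At the cost of a constant factor in size, the nodes of the circuit are the $2L$ literals and $o(N^2)$ binary gates $\wedge$ and $\vee$. Name the nodes by positive integers. The team has the following rows, where unspecified entries in the columns $x_i,y_i,u_1,u_2,v$ are $0$.
\begin{itemize}
\item A \emph{grid row} for each $(a,b)\in\{0,\dots,N\}^2$ with $a\ne b$ or $a=b=0$. It has $(x_i,y_i)=(a,b)$ for every $i$. Let $G$ be the set of grid rows.
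\item A \emph{literal row} for each literal, with the name of the literal in column $v$. The row of $\xi_{i,a}$ has $x_i=a$, and the row of $\neg\xi_{i,a}$ has $y_i=a$.
\item For a gate $g=g_1\wedge g_2$, a row with $(v,u_1,u_2)=(g,g_1,g_2)$. For a gate $g=g_1\vee g_2$, two rows with $(v,u_1)=(g,g_1)$ and $(v,u_1)=(g,g_2)$.
\item A \emph{start row}, with the output node in column $u_1$.
\end{itemize}
Let $p=q$ fail only on the start row, and let $p'=q'$ hold exactly on $G$. The same grid serves all $k$ atoms, so $n=(1+o(1))N^2$.

We claim that a subteam satisfying $\gamma_k$ contains no rows of complementary literals, and that the converse holds for subteams $Y\supseteq G$. Rows of $\xi_{i,a}$ and $\neg\xi_{i,a}$ would both lie in the part satisfying $x_i\perp y_i$. That part would then contain a row with $x_i=y_i=a\ne0$, and there is no such row. For the converse, fix $i$ and put
\[A=\{0\}\cup(Y\setminus G)(x_i),\qquad B=\{0\}\cup(Y\setminus G)(y_i).\]
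Then $A\cap B=\{0\}$, so every pair in $A\times B$ has a grid row. These grid rows together with $Y\setminus G$ satisfy $x_i\perp y_i$, and the remaining rows of $Y$ satisfy $p'=q'$. This proves the claim.

Suppose that the team satisfies $\chi_k$, and let $Y$ be the part satisfying the second disjunct. By the claim, some truth assignment makes all literals with a row in $Y$ true. The inclusion atoms show, by induction from the inputs upwards, that every node in $Y(v)$ is true under this assignment. Since $Y$ contains the start row, the output node lies in $Y(v)$.

Conversely, take a satisfying assignment. Let $Y$ consist of the rows in which every node named in the columns $v,u_1,u_2$ is true. It contains $G$ and the start row, and it satisfies $\gamma_k$ by the claim. The set $Y(v)$ contains $0$ and all true nodes, so the inclusion atoms hold as well. Hence the team satisfies $\chi_k$.

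As $\sqrt n=(1+o(1))L/k$, the first assertion follows. Sparsified $\ell$-\textsc{cnf} formulas are circuits of linear size. Sparsifying with $\delta=\varepsilon/(2k)$, we would decide $\ell$-\textsc{sat} in time $2^{(1-\varepsilon/(2k)+o(1))L}$ for every $\ell$, contrary to SETH.

For $\chi'_k$, start from a sparsified formula with $r=O(N)$ clauses. Keep the grid rows, take one literal row for each \emph{occurrence} of a literal, and replace the gate rows and the start row by a set $R$ as in Lemma~\ref{lem:hit}, with $x_i=y_i=0$ on $R$. The sets of occurrences in the individual clauses form a matching, from which we fill $z$ and $e$. Let $p=q$ fail exactly on $R$. By the claim and Lemma~\ref{lem:hit}, the team satisfies $\chi'_k$ if and only if some set of occurrences meets every clause and contains no complementary pair. This means that the formula is satisfiable. Here $n=N^2+O(N)$, and we conclude as before.
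\end{proof}

\section{Pure independence and inclusion atoms under the strict semantics}

In this section we show that the bounds of Theorem~\ref{thm:sqrt} fail completely under the strict semantics, assuming SETH. The NP-complete inclusion formula of \cite[Proposition 23]{DKRV} has three disjuncts. Two disjuncts already give the largest possible base.

\begin{theorem}\label{thm:strict}
Use the strict semantics, and consider either the inclusion formulas or the pure independence formulas. Those of width one have base $1$. Assuming SETH, those of width two have base $2$, even if only one disjunction is allowed.
\end{theorem}

\begin{proof}
At width one the two semantics agree, so Theorem~\ref{thm:sqrt} applies. For the lower bound, take an instance of $\Split(d,t)$ and the team $V\cup R\cup R'$, where $R$ and $R'$ are disjoint sets of $r+2$ new rows and $r=\lfloor|V|/t\rfloor$. By Lemma~\ref{lem:hit}, build $H$ from $\cE$ and $R$, and $H'$ from $\cF$ and $R'$, using atoms of the required kind. Consider
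\[\bigl([V\cup R]\wedge H\bigr)\vee\bigl([V\cup R']\wedge H'\bigr).\]
The partitions of the team that respect the two literals are the pairs $S\cup R$ and $(V\setminus S)\cup R'$ with $S\subseteq V$. The first part satisfies $H$ exactly when $S$ hits $\cE$, and the second satisfies $H'$ exactly when $V\setminus S$ hits $\cF$. The team has $|V|+2r+4$ rows, so Lemma~\ref{lem:seth} applies.
\end{proof}

\section{Conclusion}

Assuming SETH, the NP-complete quantifier-free fragments studied here have optimal running times of three kinds: $2^{\Theta(\sqrt n)}$, $3^{n/3}$ and $2^n$. Disjunction-width, which was introduced to describe the tractable dependence formulas, also separates the last two.

Several questions remain. We do not know a deterministic algorithm with the running time of Theorem~\ref{thm:frontier}, nor whether a single formula of width three in dependence logic attains the base $3^{1/3}$. For lax disjunctions of two conjunctions of independence atoms, our results only place the base between $3^{1/3}$ and $2$. For $k\ge2$ pure independence atoms without inclusion atoms, under the lax semantics, they place the best coefficient of $\sqrt n$ between $k-1$ and $k$. Both of these lower estimates assume SETH.

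\end{document}
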